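# A short proof of the asymptotics of local polynomial estimators of quadratic regression functionals

Claude

*Autonomous unpublished manuscript*

Huang and Fan (1999) studied the bias, variance and limiting distribution of the local polynomial estimator of a weighted integral of a squared regression derivative. We give a shorter proof of their main results. The setting is theirs: a random design with a smooth positive density, a smooth weight vanishing at the endpoints, and a fitting degree that exceeds the order of the derivative by an odd number. Both expansions follow from the convergence of one family of averaging operators and their adjoints. The bias formula is obtained as published. The published variance formula is false in three places; we prove the corrected formula and give counterexamples to the original. For Gaussian errors, a single eigenvalue bound gives asymptotic normality, whether or not the linear component dominates.

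*Keywords:* adjoint operator; asymptotic normality; local polynomial regression; quadratic functional

## 1. Introduction

Let $m$ be the regression function of a random sample $(X_1,Y_1),\ldots,(X_n,Y_n)$, and let $w\ge0$ be a known weight. For a fixed integer $\nu\ge0$, the quantity to be estimated is

$$\theta=\int\beta^2(x)w(x)\,dx,\qquad \beta=m^{(\nu)}/\nu!.\tag{1.1}$$

Such integrals arise in plug-in bandwidth rules and in tests of polynomial models.

The density version of the problem was treated by Hall and Marron (1987) and Bickel and Ritov (1988), and Giné and Nickl (2008) gave a short analysis of a kernel estimator. In regression, Doksum and Samarov (1995), Ruppert *et al.* (1995) and Robins *et al.* (2016) consider integrals weighted by the design density. Huang and Fan (1999), hereafter HF, insert a local polynomial estimator into (1.1). Their main result, Theorem 4.1, expands the conditional bias and variance, and their Theorem 6.1 adds asymptotic normality. We know of no proof of these theorems other than the original one.

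We prove both by treating the smoother as an operator. Its population version $T$ reproduces polynomials exactly, so Taylor's formula expresses it through averages of translations and multiplications. These averages and their adjoints converge to multiples of the identity, which yields both the smoothing bias and the $n^{-1}$ term of the variance. One second-moment bound then accounts for the random design and the boundary. This replaces HF's division of triple sums by coincident indices, their double Taylor expansion and its combinatorial identity, and their appeal to uniform strong convergence. Their eigenvalue lemma reduces to the Cauchy–Schwarz inequality, and the limit theorem needs no division into cases.

The variance formula cannot be proved as printed, because two constants and one remainder in it are incorrect. Theorem 4.1 below gives the correct formula over the whole range of smoothness and bandwidths covered by HF, and Proposition 4.1 shows that each change is necessary. We also make explicit two regularity conditions that HF leave implicit (Section 4), and the accuracy of the variance estimate needed for their bias-corrected estimator (Section 5).

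The individual tools are known. That the smoothness of two factors adds up in the bias is the key observation of Giné and Nickl (2008); for series estimators see Newey (1994) and Newey and Robins (2018). The latter also compare empirical with population Gram matrices, and the Riesz representer calculation in those two papers suggests the constant $D_2$ below. Proving an identity for smooth functions and extending it by density is a device already used by HF. The splitting (6.5) is standard in interpolation theory (Bergh and Löfström 1976), (4.8) is a Schur test, and eigenvalue criteria for normality are classical (de Jong 1987).

Sections 2 and 3 fix the notation and define the estimators. Section 4 states the expansions and Section 5 the limit theorem. All proofs are in Section 6.

## 2. Local polynomial regression

The model is $Y_i=m(X_i)+\varepsilon_i$, where the $X_i$ are independent with density $f$. The errors are independent and identically distributed, and independent of the design. They satisfy $\mathrm E\varepsilon_i=\mathrm E\varepsilon_i^3=0$, $\mathrm E\varepsilon_i^2=\sigma^2>0$ and $\mathrm E\varepsilon_i^4<\infty$.

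Fix a kernel $K$, a bandwidth $h$ and a degree $p>\nu$ with $p-\nu$ odd. Let $U(u)=(1,u,\ldots,u^p)^{\mathrm T}$, and let $e_0,\ldots,e_p$ be the coordinate vectors. With $u_i=(X_i-x)/h$, write

$$\hat E_x\psi=\frac1{nh}\sum_i\psi(u_i),\qquad \hat S(x)=\hat E_x(UU^{\mathrm T}K).$$

The local polynomial estimator of $\beta(x)$ is

$$\hat\beta(x)=\sum_i\ell_i(x)Y_i,\qquad \ell_i(x)=\frac{e_\nu^{\mathrm T}\hat S(x)^{-1}U(u_i)K(u_i)}{nh^{\nu+1}}.\tag{2.1}$$

It follows from (2.1) that $\sum_i\ell_i(x)P(X_i)=P^{(\nu)}(x)/\nu!$ for every polynomial $P$ of degree at most $p$. The equivalent kernel is

$$K^*(u)=e_\nu^{\mathrm T}S^{-1}U(u)K(u),\qquad S=\int UU^{\mathrm T}K.$$

It satisfies $\int u^jK^*(u)\,du=\delta_{j\nu}$ for $j\le p$. For symmetric $K$ we also have $K^*(-u)=(-1)^\nu K^*(u)$.

## 3. Estimators

Let $A=(a_{ij})$ with $a_{ij}=\int\ell_i\ell_jw$, and let $\hat\sigma^2$ be an estimator of $\sigma^2$. The plug-in and bias-corrected estimators of HF are

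$$\hat\theta=\int\hat\beta^2w=Y^{\mathrm T}AY,\qquad \check\theta=\hat\theta-\hat\sigma^2\operatorname{tr}A.$$

By Lemma 4.2 they are well defined with probability tending to one.

Put $\mathbf m=(m(X_1),\ldots,m(X_n))^{\mathrm T}$, and let $|\cdot|$ be the Euclidean norm. Given the design, $\hat\theta$ has bias and variance

$$B_n=\mathbf m^{\mathrm T}A\mathbf m-\theta+\sigma^2\operatorname{tr}A,\tag{3.1}$$

$$V_n=4\sigma^2|A\mathbf m|^2+2\sigma^4\operatorname{tr}A^2+(\mathrm E\varepsilon_1^4-3\sigma^4)\sum_ia_{ii}^2.\tag{3.2}$$

## 4. Rates of convergence

Let $[s]$ be the largest integer strictly below $s$. A function has *smoothness $s$* if its $[s]$th derivative is Hölder continuous with exponent $s-[s]$. Put

$$q=(p+1-\nu)/2,\qquad k=\max(\nu,q),\qquad r=\min(s-\nu,q).$$

**Conditions A.**

(A1) $K$ is a continuous symmetric probability density supported on $[-1,1]$.

(A2) On $[-1,1]$, $f$ is positive and $k$ times differentiable, with $f^{(k)}$ square integrable.

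(A3) The weight $w\ge0$ is not identically zero and vanishes outside $[-1,1]$. On $[-1,1]$ it has $k$ bounded derivatives, and $w^{(i)}(\pm1)=0$ for $i<k$.

(A4) $m$ has smoothness $s>\nu$ on $[-1,1]$. If design points can fall outside this interval, then on some neighbourhood of it $m$ has smoothness $s$ and $f$ is bounded.

**Condition B.** $h\to0$ and $nh/\log(1/h)\to\infty$.

HF integrate the derivatives of $f$ without specifying their size; (A2) covers both bounded and continuous derivatives. They do not discuss observations just outside $[-1,1]$, which enter $\hat\theta$ if present; (A4) provides for them. Condition B is weaker than their assumption $nh^{2(s-[s])+1}\to\infty$.

Define

$$C_1=\frac{2(-1)^q}{(p+1)!}\int u^{p+1}K^*(u)\,du\int(w\beta)^{(q)}m^{(\nu+q)},\qquad C_2=\sigma^2\int K^{*2}\int\frac wf,$$

$$D_1=2\sigma^4\int(K^**K^*)^2\int\frac{w^2}{f^2},\qquad D_2=\frac{4\sigma^2}{(\nu!)^2}\int\frac{\{(w\beta)^{(\nu)}\}^2}{f}.$$

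The constant $C_1$ is used only when $s>\nu+q$, and $D_2$ only when $s>2\nu$. HF write $C_1$ as $2\int u^{p+1}K^*\int w\beta\,m^{(p+1)}/(p+1)!$, to be interpreted through $q$ integrations by parts. This gives the expression above.

**Theorem 4.1.** *Under Conditions A and B:*

*(a) the conditional bias is*

$$B_n=\frac{C_2+o_P(1)}{nh^{2\nu+1}}+\begin{cases}O_P(h^{s+[s]-2\nu})&\text{if }s\le(p+\nu+1)/2,\\ (C_1+o_P(1))h^{p+1-\nu}&\text{if }s>(p+\nu+1)/2;\end{cases}\tag{4.1}$$

*(b) the conditional variance is*

$$V_n=\frac{D_1+o_P(1)}{n^2h^{4\nu+1}}+\begin{cases}O_P(n^{-1}h^{2s-4\nu})&\text{if }s\le2\nu,\\ (D_2+o_P(1))n^{-1}&\text{if }s>2\nu;\end{cases}\tag{4.2}$$

*(c) the two parts of the bias satisfy*

$$\sigma^2\operatorname{tr}A=\frac{C_2+o_P(1)}{nh^{2\nu+1}},\qquad B_n-\sigma^2\operatorname{tr}A=O_P\{h^{2r}+h^r(nh)^{-1/2}\}.\tag{4.3}$$

Part (a) is HF's Theorem 4.1(a), and part (c) is a supplement. In place of $D_1$, $D_2$ and the remainder in (4.2), HF print respectively

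$$D_1+4\sigma^2\int\frac{m^2w}f\int\frac wf,\qquad \frac{4\sigma^2}{(\nu!)^2}\int\Big\{\Big(\frac{w\beta}f\Big)^{(\nu)}\Big\}^2f,\qquad O_P(n^{-1}h^{s-2\nu}).\tag{4.4}$$

**Proposition 4.1.** *Each expression in (4.4) is wrong for some model satisfying the hypotheses of HF. Moreover, for every non-integer $s\in(\nu,2\nu)$ there is a model in which $V_n$ has exact order $n^{-1}h^{2s-4\nu}$ whenever $h\to0$ and $nh^{2s+1}\to\infty$.*

**Remark 1.** For $\nu=0$ the printed variance formula is equivalent to (4.2). The printed $D_2$ is also correct for uniform designs. The printed remainder follows from (4.2) when $s=2\nu$ or $nh^{2s+1}\to0$, and the latter holds for all bandwidths chosen in HF's Theorems 4.2 and 4.4.

**Remark 2.** The corrected remainder does not affect the rates in mean square, since $2n^{-1}h^{2s-4\nu}\le h^{4(s-\nu)}+n^{-2}h^{-4\nu}$. Indeed,

$$B_n^2+V_n=(D_2+o_P(1))n^{-1}+O_P(h^{4r}+n^{-2}h^{-4\nu-2}),$$

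with the first term omitted if $s\le2\nu$. This gives the rates in HF's Theorem 4.2, apart from the extra gain claimed there for $C_1<0$. That gain would require a second-order bias expansion and is not considered here.

Theorem 4.1 rests on two lemmas, one deterministic and one about the design. To state the first, let $H^j$ be the Sobolev space of 4-periodic functions with $j$ square integrable derivatives. Write $\|\cdot\|_j$ for its norm and $\langle\cdot,\cdot\rangle$ for the inner product of $H^0=L^2[-2,2]$.

Continuing $m$ by Taylor polynomials and applying a cutoff, we may take it to be periodic with smoothness $s$. For small $h$ this does not change $\hat\theta$. Extend $\log f$ from $[-1,1]$ in the same way, and extend $w$ by zero. Then $f$, $1/f$ and $w$ belong to $H^k$. From now on $f$ denotes this extension; the actual design density equals $f$ on $[-1,1]$ and is bounded nearby.

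The population versions of $\hat E_x$, $\hat S$ and the smoother are

$$\bar E_x\psi=\int\psi(u)f(x+hu)\,du,\qquad \bar S(x)=\bar E_x(UU^{\mathrm T}K),$$

$$Tg(x)=h^{-\nu}\int\kappa_u(x)g(x+hu)\,du,\qquad \kappa_u(x)=e_\nu^{\mathrm T}\bar S(x)^{-1}U(u)K(u)f(x+hu).\tag{4.5}$$

The inverse is bounded because $\bar S\ge(\min f)S$. By construction,

$$\int u^j\kappa_u(x)\,du=\delta_{j\nu}\quad(0\le j\le p),\qquad T^*\phi(t)=h^{-\nu}\int(\kappa_u\phi)(t-hu)\,du,\tag{4.6}$$

where $T^*$ is the adjoint in $H^0$. Below, $c$ and $C$ denote positive constants that do not depend on $n$, $h$ or $x$.

**Lemma 4.1.** *Assume Conditions A and let $h\to0$. Put $b_h=2\langle w\beta,Tm-\beta\rangle$ and $g_h=T^*(wTm)$.*

*(a) If $s>\nu+q$, then $b_h=(C_1+o(1))h^{2q}$. Otherwise $b_h=O(h^{2(s-\nu)})$.*

*(b) If $s>2\nu$, then $g_h\to g_0=(-1)^\nu(w\beta)^{(\nu)}/\nu!$ in $H^0$. Otherwise $\|g_h\|_0=O(h^{s-2\nu})$.*

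**Lemma 4.2.** *Under Conditions A and B there are design events $\Omega_n$, with $P(\Omega_n)\to1$, on which the following hold. For all $|x|\le1$,*

$$\#\{i:|u_i|\le1\}\le Cnh,\qquad |\hat S(x)^{-1}|\le C.\tag{4.7}$$

*Consequently $|\ell_i|\le CL_i$, where $L_i(x)=(nh^{\nu+1})^{-1}I(|u_i|\le1)$. For all $\phi\in L^2[-1,1]$,*

$$\sum_i\Big(\int_{-1}^1L_i|\phi|\Big)^2\le\frac C{nh^{2\nu}}\int_{-1}^1\phi^2.\tag{4.8}$$

*The largest eigenvalue of $A$ satisfies $\lambda_{\max}\le Cn^{-1}h^{-2\nu}$.*

## 5. Asymptotic normality

We write $\xrightarrow{C}$ for convergence in probability of the conditional law given the design. For $\check\theta$ we assume

$$\mathrm E\{(\hat\sigma^2-\sigma^2)^2\mid X_1,\ldots,X_n\}=o_P(h).\tag{5.1}$$

HF impose this accuracy in their Theorem 4.4 and Theorem 6.1(c), (d), but omit it from the opening assertion of Theorem 6.1. Some such condition is needed there too: if $m=0$ and $\hat\sigma^2=Y_1^2$, the standardized $\check\theta$ has the limit law of $(1-\chi_1^2)/\sqrt2$.

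**Theorem 5.1.** *Assume Conditions A and B and Gaussian errors. Then*

$$(\hat\theta-\theta-B_n)/V_n^{1/2}\xrightarrow{C}N(0,1).$$

*Under (5.1) the same holds for $\check\theta$ with its own conditional bias and variance, which are $B_n-\sigma^2\operatorname{tr}A+o_P(V_n^{1/2})$ and $(1+o_P(1))V_n$. Suppose in addition that $nh^{4r}\to0$.*

*(a) If $nh^{4\nu+2}\to\infty$, then $\sqrt n(\hat\theta-\theta)\xrightarrow{C}N(0,D_2)$.*

*(b) If $nh^{4\nu+1}\to\infty$, $s>1/2$ and (5.1) holds, then $\sqrt n(\check\theta-\theta)\xrightarrow{C}N(0,D_2)$.*

**Remark 3.** For $h\asymp n^{-1/\tau}$, part (a) requires $4\nu+2<\tau<4r$ and part (b) requires $4\nu+1<\tau<4r$. These ranges contain the four cases of HF's Theorem 6.1. Since $p-\nu$ is odd, each of their lower bounds on $p$ in cases (b) and (d) means $q\ge\nu+1$.

| Case in HF | Estimator | $\tau$ | $r$ |
|---|---|---|---|
| (a) | $\hat\theta$ | $s+[s]+1$ | $s-\nu>\nu+1$ |
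| (b) | $\hat\theta$ | $2q+2\nu+1$ | $q\ge\nu+1$ |
| (c) | $\check\theta$ | $s+[s]+\frac12$ | $s-\nu>\nu+\frac12$ |
| (d) | $\check\theta$ | $2q+2\nu+\frac12$ | $q\ge\nu+1$ |

For $\nu\ge1$ and $p\ge3\nu+1$, the range in part (b) is non-empty as soon as $s>2\nu+\frac14$. This is the threshold of Bickel and Ritov (1988) for densities; HF required $s>2\nu+\frac12$.

## 6. Proofs

**Proof of Lemma 4.1.** We use two standard facts. First, translations are isometries of $H^i$, and $g(\cdot+t)\to g$ in $H^i$ as $t\to0$. Second, since $k\ge1$, Leibniz's rule and $\sup|g|\le C\|g\|_1$ give $\|ag\|_i\le C\|a\|_k\|g\|_i$ for $0\le i\le k$.

The matrices over $H^k$ therefore form a Banach algebra, in which inversion is continuous and $\bar S\to fS$. Hence

$$\sup_u\|\kappa_u-K^*(u)\|_k\to0.\tag{6.1}$$

For $j\ge1$ let $\pi_j$ be the law on $[0,1]$ with density $j(1-t)^{j-1}$, and let $\pi_0$ be the unit mass at 1. Define an operator and its adjoint by

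$$R_jg(x)=\iint\frac{u^j}{j!}\kappa_u(x)g(x+thu)\,\pi_j(dt)\,du,\qquad R_j^*g(x)=\iint\frac{u^j}{j!}(\kappa_ug)(x-thu)\,\pi_j(dt)\,du.$$

Let $0\le i\le k$. By (6.1) and the two facts, both operators are bounded on $H^i$ uniformly in small $h$, and for every $g\in H^i$,

$$R_jg\to c_jg\quad\text{and}\quad R_j^*g\to c_jg\quad\text{in }H^i,\qquad c_j=\int\frac{u^j}{j!}K^*(u)\,du.\tag{6.2}$$

Put $Qg=Tg-g^{(\nu)}/\nu!$. For smooth $g$, Taylor's formula with integral remainder and (4.6) give

$$Tg=R_\nu g^{(\nu)},\qquad Qg=h^jR_{\nu+j}g^{(\nu+j)}\quad(1\le j\le2q).\tag{6.3}$$

The first identity extends to $g\in H^\nu$ by density. It also shows that $T^*\phi=(-1)^\nu(R_\nu^*\phi)^{(\nu)}$ for $\phi\in H^\nu$. For $i,j\in\{0,q\}$, not both zero, the second identity and $i$ integrations by parts give

$$\langle\phi,Qg\rangle=(-1)^ih^{i+j}\big\langle(R^*_{\nu+i+j}\phi)^{(i)},g^{(\nu+j)}\big\rangle,\qquad\phi\in H^i.\tag{6.4}$$

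This extends to $g\in H^{\nu+j}$ by density.

*The limits.* If $s>\nu+q$, take $i=j=q$, $\phi=w\beta$ and $g=m$ in (6.4). Since $\nu+2q=p+1$, (6.2) gives $h^{-2q}b_h\to C_1$. If $s>2\nu$, apply (6.2) twice in $H^\nu$, with $c_\nu=1/\nu!$, to obtain

$$g_h=(-1)^\nu\{R_\nu^*(wR_\nu m^{(\nu)})\}^{(\nu)}\to g_0.$$

*The bounds.* For any integer $l\ge s-\nu$ we can write

$$m=m_0+m_l,\qquad\|m_i\|_{\nu+i}\le Ch^{s-\nu-i}\quad(i=0,l).\tag{6.5}$$

To see this, take $m_l=m*\chi_h$ with $\chi_h=h^{-1}\chi(\cdot/h)$. Here $\chi$ is smooth and compactly supported, with integral one and vanishing moments of orders $1,\ldots,[s]$. Subtracting the Taylor polynomial of $m$ at $x$ under the convolution shows that $m_l^{(j)}(x)$ is $m^{(j)}(x)+O(h^{s-j})$ for $j\le[s]$, and $O(h^{s-j})$ for $j>[s]$. This proves (6.5).

If $s\le\nu+q$, take $l=q$. By (6.4), or by (6.3) when $i=j=0$, each of the four terms making up $b_h$ satisfies

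$$|\langle wm_i^{(\nu)},Qm_j\rangle|\le Ch^{i+j}\|m_i\|_{\nu+i}\|m_j\|_{\nu+j}\le Ch^{2(s-\nu)}.$$

If $s\le2\nu$, take $l=\nu$. We have both $\|T^*\phi\|_0\le Ch^{-\nu}\|\phi\|_0$ and $\|T^*\phi\|_0\le C\|\phi\|_\nu$. Thus, by (6.3),

$$\|g_h\|_0\le Ch^{-\nu}\|m_0\|_\nu+C\|m_\nu\|_{2\nu}\le Ch^{s-2\nu}.\qquad\square$$

**Proof of Lemma 4.2.** Choose an interval $J\subset[0,1]$ with $K\ge c$ on $J\cup(-J)$. Divide the line into cells of length $\eta h$, where $\eta=|J|/(2p+2)$. Let $\Omega_n$ be the event that every cell meeting $[-1-h,1+h]$ contains at most $Cnh$ design points, and every cell inside $[-1,1]$ contains at least $cnh$. For suitable constants, the binomial Chernoff bound gives $P(\Omega_n^c)\le Ch^{-1}e^{-cnh}\to0$. The first bound in (4.7) follows.

For $|x|\le1$, one of the intervals $x\pm hJ$ lies in $[-1,1]$ and contains $2p+1$ consecutive cells. Drawing one point from every other cell, we can form at least $cnh$ disjoint groups of $p+1$ points whose $u_i$ are at least $\eta$ apart. By the Vandermonde determinant and compactness, $\sum U(u_i)U(u_i)^{\mathrm T}\ge cI$ within each group. Hence $\hat S(x)\ge cI$.

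By Cauchy–Schwarz, the left side of (4.8) is at most

$$\frac{2h}{(nh^{\nu+1})^2}\int_{-1}^1\#\{i:|u_i|\le1\}\,\phi^2(x)\,dx,$$

so (4.8) follows from (4.7). Finally, $A=\Lambda\Lambda^*$ for the map $\Lambda\phi=(\int\ell_i\sqrt w\,\phi)_{i\le n}$, whose squared norm is at most $Cn^{-1}h^{-2\nu}$ by (4.8). $\square$

**Proof of Theorem 4.1.** We work on $\Omega_n$. Points with $|X_i|>1+h$ have zero weight and are omitted from all sums. If $\psi$ is non-random with $|\psi|\le CI_{[-1,1]}$, computing the mean and variance of $\hat E_x\psi$ gives

$$\mathrm E|\hat E_x\psi-\bar E_x\psi|^2\le C\{(nh)^{-1}+I(|x|>1-h)\},\qquad|x|\le1.\tag{6.6}$$

*The traces.* For $x$ and $x+hz$ in $[-1,1]$, let

$$G(x,z)=nh^{2\nu+1}\sum_i\ell_i(x)\ell_i(x+hz)=e_\nu^{\mathrm T}\hat S(x)^{-1}\hat E_x\{(UK)(\cdot)\,(UK)(\cdot-z)^{\mathrm T}\}\hat S(x+hz)^{-1}e_\nu.$$

This is bounded by (4.7) and vanishes for $|z|>2$. For fixed $|x|<1$ and $z$, (6.6) shows that it tends in probability to $(-1)^\nu(K^**K^*)(z)/f(x)$. By bounded convergence,

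$$\begin{aligned}nh^{2\nu+1}\operatorname{tr}A&=\int G(x,0)w(x)\,dx\xrightarrow{P}\frac{C_2}{\sigma^2},\\ n^2h^{4\nu+1}\operatorname{tr}A^2&=\iint G^2(x,z)w(x)w(x+hz)\,dz\,dx\xrightarrow{P}\frac{D_1}{2\sigma^4}.\end{aligned}\tag{6.7}$$

Also $a_{ii}\le C\int L_i^2\le Cn^{-2}h^{-2\nu-1}$, so $\sum_ia_{ii}^2=o(n^{-2}h^{-4\nu-1})$. Only the terms of (3.1) and (3.2) that contain $\mathbf m$ remain.

*Comparison with $T$.* Put $M(x)=\sum_i\ell_i(x)m(X_i)$ and $\gamma=\min(s-\nu,2q)$. Let $P_x$ be the Taylor polynomial of $m$ at $x$ of degree $\min([s],p)$. Then

$$\psi_x(u)=h^{-\nu-\gamma}(m-P_x)(x+hu)\,U(u)K(u)$$

is uniformly bounded. Both smoothers are exact on $P_x$, so

$$M-\beta=h^\gamma e_\nu^{\mathrm T}\hat S^{-1}\hat E_x\psi_x,\qquad Tm-\beta=h^\gamma e_\nu^{\mathrm T}\bar S^{-1}\bar E_x\psi_x.$$

Set $\Delta(x)=|\hat S(x)-\bar S(x)|+|\hat E_x\psi_x-\bar E_x\psi_x|$. By (4.7), on $[-1,1]$,

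$$|\hat S^{-1}-\bar S^{-1}|\le C\Delta,\qquad|M-\beta|\le Ch^\gamma,\qquad|M-Tm|\le Ch^\gamma\Delta.\tag{6.8}$$

Condition A3 gives $w\le Ch^k$ where $|x|>1-h$. Integrating (6.6) against $w^2$ therefore yields

$$\|w\Delta\|_0^2=O_P\{(nh)^{-1}+h^{2k+1}\}.\tag{6.9}$$

*The bias.* Since $\mathbf m^{\mathrm T}A\mathbf m=\int wM^2$, (6.8) and (6.9) give

$$\begin{aligned}\mathbf m^{\mathrm T}A\mathbf m-\theta&=b_h+2\int w\beta(M-Tm)+\int w(M-\beta)^2\\&=b_h+O_P\{h^{2\gamma}+h^{\gamma+k+1/2}+h^\gamma(nh)^{-1/2}\}.\end{aligned}$$

As $\gamma\ge r$ and $k\ge r$, Lemma 4.1(a) and (6.7) prove (c).

For (a), note that for any $\delta>0$,

$$2h^\gamma(nh)^{-1/2}\le h^{2\gamma-\delta}+h^\delta(nh)^{-1}=h^{2\gamma-\delta}+o(n^{-1}h^{-2\nu-1}).$$

If $s\le\nu+q$, then $\gamma=s-\nu\le k$. With $\delta=s-[s]$, all the pure powers of $h$ in the remainder are $O(h^{s+[s]-2\nu})$. If $s>\nu+q$, then $\gamma>q$. With $\delta=\gamma-q$, they are all $o(h^{2q})$. Lemma 4.1(a) now gives (4.1).

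*The variance.* The entries of $A\mathbf m$ are $\int\ell_iwM$. Replace $\hat S$ by $\bar S$ in $\ell_i$, and replace $M$ by $Tm$. By (4.6), the resulting vector $\mathbf d$ has entries

$$d_i=\frac{g_h(X_i)}{nf(X_i)}.$$

By (6.8), the replacement changes the $i$th entry by at most $C\int L_iw\Delta$. Hence (4.8), (6.9) and $k\ge\nu$ give

$$|A\mathbf m-\mathbf d|^2=O_P(n^{-2}h^{-2\nu-1}+n^{-1}h)=o_P(n^{-2}h^{-4\nu-1}+n^{-1}).\tag{6.10}$$

For $\nu=0$ the last step uses $nh\to\infty$.

For non-random $\phi=\phi_n$, Markov's inequality gives $n^{-1}\sum_i(\phi/f)^2(X_i)=O_P(\|\phi\|_0^2)$. If $s\le2\nu$, take $\phi=g_h$; Lemma 4.1(b) then gives $|\mathbf d|^2=O_P(n^{-1}h^{2s-4\nu})$. If $s>2\nu$, take $\phi=g_h-g_0$ and apply the law of large numbers to $(g_0/f)^2$, which vanishes outside $[-1,1]$. This gives

$$n|\mathbf d|^2\xrightarrow{P}\int\frac{g_0^2}f=\frac{D_2}{4\sigma^2}.$$

Together with (3.2), (6.7) and (6.10), these two statements prove (b). $\square$

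**Proof of Theorem 5.1.** Condition on the design and diagonalize $A$. The standardized $\hat\theta$ becomes $\sum_j\{\alpha_j(Z_j^2-1)+\rho_jZ_j\}$, where the $Z_j$ are independent standard normal variables, $\alpha_j\ge0$ and $\sum_j(2\alpha_j^2+\rho_j^2)=1$. By Lemma 4.2 and (6.7),

$$\max_j\alpha_j=\frac{\sigma^2\lambda_{\max}}{V_n^{1/2}}\le\frac{\lambda_{\max}}{(2\operatorname{tr}A^2)^{1/2}}=O_P(h^{1/2}).$$

The logarithm of its characteristic function is

$$\sum_j\Big\{-\mathrm it\alpha_j-\tfrac12\log(1-2\mathrm it\alpha_j)-\frac{t^2\rho_j^2}{2(1-2\mathrm it\alpha_j)}\Big\}=-\frac{t^2}2+O\big(|t|^3\max_j\alpha_j\big),$$

which proves the first assertion.

The difference between $\check\theta$ and $\hat\theta-\sigma^2\operatorname{tr}A$ is $(\sigma^2-\hat\sigma^2)\operatorname{tr}A$. By (5.1) and (6.7), its conditional second moment is $o_P(n^{-2}h^{-4\nu-1})=o_P(V_n)$. This proves the assertions about the bias, variance and normality of $\check\theta$.

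In both (a) and (b), the hypotheses force $s>2\nu$ and $r>1/2$. Thus $nV_n\to D_2$ in probability by (4.2), and $B_n-\sigma^2\operatorname{tr}A=o_P(n^{-1/2})$ by (4.3). In (a) we also have $\operatorname{tr}A=o_P(n^{-1/2})$. Both limits follow. $\square$

**Proof of Proposition 4.1.** *The constant $D_1$.* Let $\nu\ge1$ and $h=n^{-1/(4\nu+1/2)}$, so that $n^{-1}=o(n^{-2}h^{-4\nu-1})$. Since $\sum_i\ell_i=0$, the models $m=0$ and $m=1$ give the same $\hat\theta$. The printed formula assigns them different leading variances.

*The constant $D_2$.* Let $\nu=1$, $m(x)=x$ and $nh^5\to\infty$, and let $f$ be a normal density truncated to $[-1,1]$. Then $nV_n\to D_2$ in probability by (4.2). An integration by parts shows that the printed constant equals

$$D_2+4\sigma^2\int\frac{w^2(\log f)''}f<D_2.$$

*The remainder.* Let $s\in(\nu,2\nu)$ be a non-integer. Take $f=1/2$, $w=1$ on $[-\frac12,\frac12]$, and

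$$m(x)=\sum_{j\ge2}\omega_j^{-s}\cos(\omega_jx),\qquad\omega_j=2^j\pi.$$

This function has smoothness $s$, because $\sum_j\omega_j^{[s]-s}\min(2,\omega_j|t|)\le C|t|^{s-[s]}$.

Here $\kappa_u=K^*(u)$. The function $F(t)=\int e^{\mathrm itu}K^*(u)\,du$ is bounded, and $|F(t)|\sim|t|^\nu/\nu!$ as $t\to0$. For $|x|\le\frac14$ and small $h$,

$$g_h(x)=\sum_jh^{-2\nu}\omega_j^{-s}|F(h\omega_j)|^2\cos(\omega_jx).$$

The coefficients sum to $O(h^{s-2\nu})$. For a small fixed $t_0>0$, the coefficient with $h\omega_j\in[t_0,2t_0)$ is at least $ch^{s-2\nu}$. The cosines are orthogonal on $[-\frac14,\frac14]$, so on this interval $h^{2\nu-s}g_h$ is uniformly bounded and its $L^2$ norm is bounded away from zero.

Chebyshev's inequality now gives $|\mathbf d|^2\ge cn^{-1}h^{2s-4\nu}$ with probability tending to one. When $nh^{2s+1}\to\infty$, this order dominates both $n^{-2}h^{-4\nu-1}$ and $n^{-1}h^{s-2\nu}$. By (3.2), (4.2) and (6.10), it is the exact order of $V_n$. $\square$
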